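# The Dimension of Stable and Continuous Representations of Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many dimensions are needed to represent a dynamic network coherently over time. Suppose that each of $n$ snapshots can be reproduced by inner products of outgoing and receiving vectors in $\mathbb R^R$. We call an embedding stable if the vectors of a node move only when its own links change. For $3\le R\le\log n$, the worst-case dimension of a stable embedding has order $R\log n/\log\log n$. If fewer than $\Lambda$ moves are allowed during each period of unchanged links, the order is $R\log n/\log(\Lambda\log n)$. The upper bound is an explicit construction with continuous trajectories. The lower bound holds for a network that changes one link at a time, on which embeddings with a smaller order of dimension have F1-score tending to zero. We also show that continuity alone requires exactly $2R$ dimensions in the worst case, and that time-invariant receiving vectors require exactly $nR$.

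## 1 Introduction

This work studies the cost of joining the snapshots of a dynamic network in one representation space. The movement of a node in such a space is useful only if it can be interpreted. Trajectories should therefore be continuous, and a node whose connections stay the same should stay in place. We ask how many dimensions these requirements consume.

For a static network, the least dimension in which inner products reproduce all links is the sign-rank of Paturi and Simon (1986). Alon, Frankl and Rödl (1985) showed that it can be linear in the number of nodes. It is often much smaller. Chanpuriya et al. (2020) found exact low-dimensional logistic embeddings of sparse and real networks, and Gokhale et al. (2026) showed that three dimensions represent any tree hierarchy.

For dynamic networks, Wang, Cao and Pei (2024) model the logit of a link as $\langle\alpha_j(t),\beta_k\rangle$, with a continuous outgoing function and a time-invariant receiving vector. Stability was proposed as a criterion by Goyal et al. (2018). Gallagher, Jones and Rubin-Delanchy (2021) proved that unfolded spectral embedding is stable for a fixed number of snapshots, and Davis et al. (2023) extended the approach to other embedding methods. Unfolding also keeps one factor fixed in time. Its dimension is the rank of all $n$ probability matrices placed side by side, which can be $nR$ when each has rank $R$. These works leave open whether stability itself needs so many dimensions. We know of no earlier result that determines this cost, or the cost of continuity.

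We answer both questions for embeddings that reproduce the observed links. When each snapshot has dimension at most $R$, the results are as follows. The two order estimates are for $3\le R\le\log n$ and $\Lambda\le n$.

| Requirement | Worst-case dimension |
|---|---|
| Snapshots embedded separately | $R$ |
| Continuity | $2R$ |
| Continuity and stability | $\Theta(R\log n/\log\log n)$ |
| Continuity, with fewer than $\Lambda$ moves per period of unchanged links | $\Theta(R\log n/\log(\Lambda\log n))$ |
| Time-invariant receiving vectors | $nR$ |

These results have three consequences. First, stability can be obtained far more cheaply than by fixing the receiving vectors. The dependence on $n$ falls from linear to sublogarithmic, with both embedding components stable.

Second, no dimension depending only on $R$ suffices. This is already true for nested communities whose snapshots have dimension three. Below the stated order, a stable embedding loses essentially all accuracy, even on its training data. To keep the dimension at $O(R)$, some nodes must move $n^{\Omega(1)}$ times while their links stay the same.

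Third, continuity has a cost that finer observation does not remove. A network that changes one link at a time can still need $2R-2$ dimensions.

The proofs draw on several earlier ideas. The construction organizes time as a segment tree does (de Berg et al., 2008). The stability lower bound uses the counting method of Warren (1968), Alon, Frankl and Rödl (1985) and Goodman and Pollack (1986). Its time scales and their successive removal are inspired by Fredman and Saks (1989) and Miltersen et al. (1998). Mnëv (1988) showed that realization spaces in a fixed dimension can be disconnected, and connecting two embeddings by doubling the dimension goes back to Klee (1955). Hatami, Hosseini and Meng (2023) and Frick, Hosseini and Vasileuski (2026) applied the Borsuk–Ulam theorem to static sign-rank.

Section 2 gives the definitions and the construction. Section 3 states the theorems and proves all of them except the stability lower bound, which occupies Section 4. Section 5 discusses limitations and open questions.

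## 2 Method

Let a directed network on the nodes $[M]=\{1,\dots,M\}$ be observed through adjacency matrices $A(t_1),\dots,A(t_n)$, where $0=t_1<\dots<t_n=T$. Write $Y_{jk}(t_i)=2A_{jk}(t_i)-1$. Following Wang, Cao and Pei (2024), we model all $M^2$ entries and treat an absent node as having no links.

An embedding of dimension $D$ consists of outgoing and receiving components $\alpha_j,\beta_k:[0,T]\to\mathbb R^D$. Its logits are
$$\eta_{jk}(t)=\langle\alpha_j(t),\beta_k(t)\rangle,$$
and it predicts a link when $\eta_{jk}(t)>0$.

### 2.1 Model Specification

The *snapshot dimension* is at most $R$ if there are vectors $a_j(i),b_k(i)\in\mathbb R^R$ and a number $\gamma>0$ with
$$\|a_j(i)\|\le1,\qquad\|b_k(i)\|\le1,\qquad Y_{jk}(t_i)\langle a_j(i),b_k(i)\rangle\ge\gamma\tag{1}$$
for all $i,j,k$. Since $\gamma$ is unrestricted, this says only that every snapshot has sign-rank at most $R$.

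A *spell* of $\alpha_j$ is a maximal set of consecutive time indices on which row $j$ of $A$ does not change. Spells of $\beta_k$ are defined from column $k$. A component *moves at step $i$* if it is not constant on $[t_i,t_{i+1}]$. We consider three properties of an embedding.

1. It is **exact** if $Y_{jk}(t_i)\eta_{jk}(t_i)>0$ for all $i,j,k$. Rescaling it then drives the logistic log-likelihood to its supremum, zero.
2. It is **continuous** if all components are continuous functions and $Y_{jk}(t_i)\eta_{jk}(t)>0$ throughout $[t_i,t_{i+1}]$ whenever $A_{jk}(t_i)=A_{jk}(t_{i+1})$. The latter condition prevents the interpolation from inventing changes. Without it, any two snapshots could be joined through the origin.
3. It is **$\Lambda$-stable**, for an integer $\Lambda\ge1$, if every component, in each of its spells $I$, moves at fewer than $\Lambda$ of the steps $i$ with $i,i+1\in I$. Stable means $1$-stable.

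The third property is a deterministic counterpart, for observed links at consecutive times, of the longitudinal stability of Gallagher, Jones and Rubin-Delanchy (2021). Their definition concerns link probabilities at any two times.

We measure inexact embeddings by the F1-score. If a snapshot has $P$ links, $\widehat P$ predicted links and $\mathrm{TP}$ correctly predicted links, its score is $2\,\mathrm{TP}/(P+\widehat P)$, with $0/0=1$. The average over snapshots is denoted by $\bar F_1$.

### 2.2 Model Construction

We start from the vectors in (1). Choose $S\ge1$ with $\Lambda^SS!\ge n$, and repeat the last snapshot until $n=\Lambda^SS!$. The coordinates will be divided into $S$ *slots*. A component with a long spell stores its snapshot vectors from several times in different slots. A component with a shorter spell gives a dominant weight to the slot that is currently relevant, and reuses the others.

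**The time tree.** We reserve the word *vertex* for trees that organize time. A vertex at depth $d$ carries a sequence of $d$ distinct slots from $[S]$. These are *occupied*, and the other slots are *free*. If $d<S$, its children form $\Lambda$ consecutive *rounds*. Each round has one child for each free slot, and that child appends this slot to the sequence.

There are $\Lambda^SS!$ leaves, which we identify from left to right with the time indices. The leaves below a vertex $c$ form an interval with endpoints $c^-$ and $c^+$.

The *home* of a spell $I$ is the deepest non-leaf vertex whose interval contains $I$. It has the following property:
$$\text{if the interval of a child $c$ of the home meets $I$, then $c^-\in I$ or $c^+\in I$.}\tag{2}$$
This is clear if $c$ is a leaf. Otherwise $I$ extends beyond the interval of $c$, so it contains an endpoint.

**The embedding at observed times.** Fix an index $i$. Let $v_0,\dots,v_S$ be the path from the root to the leaf $i$, with slots $s_1,\dots,s_S$. Consider a component whose current spell $I$ has home $v_d$, and let $x(\cdot)$ be its sequence of snapshot vectors. For a slot $s$ that is free at $v_d$, let $c(s)$ be the child of $v_d$ that appends $s$ and lies in the same round as $v_{d+1}$.

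Put $\delta=\gamma/(8S)$. Define $\mathbf p,\mathbf q\in(\mathbb R^R)^{[S]\times\{-,+\}}$ by
$$
\begin{aligned}
\mathbf p_{s_e,\pm}&=\delta^{2e}\,x(v_e^\pm),&\mathbf q_{s_e,\pm}&=0,&&1\le e\le d,\\
\mathbf p_{s,\pm}&=\delta^{2d+3}\,x(c(s)^\pm),\qquad&\mathbf q_{s,\pm}&=x(c(s)^\pm)\,\mathbf 1\{c(s)^\pm\in I\},\qquad&&s\text{ free at }v_d.
\end{aligned}\tag{3}
$$
Write $\mathbf p_j,\mathbf q_j$ for the vectors obtained from $a_j$, and $\mathbf p'_k,\mathbf q'_k$ for those obtained from $b_k$. The $4SR$ *main coordinates* of the embedding are
$$\alpha_j(t_i)=(\mathbf p_j,\mathbf q_j),\qquad\beta_k(t_i)=(\mathbf q'_k,\mathbf p'_k).\tag{4}$$

**The embedding between observed times.** Append $2R$ auxiliary coordinates, equal to zero at each $t_i$. Call a component *active* at step $i$ if its spell or its round changes from $i$ to $i+1$. An inactive component has the same value at both times and is kept constant. With $\omega=8S/\gamma$, the active components follow four linear stages.

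1. Their auxiliary coordinates go to $(\omega a_j(i),0)$ for $\alpha_j$, and to $(b_k(i),b_k(i+1))$ for $\beta_k$.
2. Their main coordinates go to the values at $t_{i+1}$.
3. The auxiliary coordinates of each active $\alpha_j$ go to $(0,\omega a_j(i+1))$.
4. All auxiliary coordinates return to zero.

## 3 Theoretical Properties

We use the following assumptions. Logarithms are natural.

- **(A1)** The snapshot dimension is at most $R$.
- **(A2)** Consecutive snapshots differ in at most one link.

Define
$$D^*=\frac{R\log n}{\log(\Lambda\log n)}.$$

**Theorem 1 (Stability).** *There is an absolute constant $C$ such that the following hold for all integers $3\le R\le\log n$ and $1\le\Lambda\le n$.*

*(i) Every network with at most $n$ snapshots that satisfies (A1) has an exact, continuous and $\Lambda$-stable embedding of dimension at most $CD^*$. More precisely, dimension $(4S+2)R$ suffices whenever $\Lambda^SS!\ge n$, and this holds for every $R\ge1$.*

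*(ii) There is a network with at most $n$ snapshots and at most $n$ nodes, satisfying (A1) and (A2), on which every embedding of dimension $D\ge R$ with $\Lambda$-stable receiving components has*
$$\bar F_1\le C\sqrt{D/D^*}.$$

Part (ii) places no condition on the outgoing components or on the norms of the vectors. Exact embeddings have $\bar F_1=1$, and a single snapshot can require dimension $R$. The worst-case dimension therefore has order $D^*$.

**Proof of part (i).** We verify the construction of Section 2.2.

*Exactness.* Fix $i,j,k$, and let $I$ and $J$ be the current spells of $\alpha_j$ and $\beta_k$. The entry $A_{jk}$ is constant on $I\cup J$. With $Y=Y_{jk}(t_i)$, it follows that
$$Y\langle a_j(i'),b_k(i')\rangle\ge\gamma\qquad\text{for all }i'\in I\cup J.\tag{5}$$
By (4), the logit $\eta_{jk}(t_i)=\langle\mathbf p_j,\mathbf q'_k\rangle+\langle\mathbf q_j,\mathbf p'_k\rangle$ is a sum of $4S$ inner products in $\mathbb R^R$.

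Suppose that both spells have home $v_d$. The two components then use the same children $c(s)$. Each nonzero term equals $\delta^{2d+3}\langle a_j(i'),b_k(i')\rangle$ for some $i'\in I\cup J$. Applying (2) to $v_{d+1}$ shows that there is such a term. Hence $Y\eta_{jk}(t_i)>0$.

Otherwise, by symmetry, let $J$ have home $v_d$ and let $I$ have home $v_{d'}$ with $d'>d$. The slots $s_1,\dots,s_d$ contribute nothing, because both $\mathbf q_j$ and $\mathbf q'_k$ vanish there. The slot $s_{d+1}$ contributes
$$\delta^{2d+2}\sum_{\epsilon\in\{-,+\}}\langle a_j(v_{d+1}^\epsilon),b_k(v_{d+1}^\epsilon)\rangle\,\mathbf 1\{v_{d+1}^\epsilon\in J\}.$$
By (2) and (5), this has sign $Y$ and magnitude at least $\gamma\delta^{2d+2}$. By (3), every remaining term has magnitude at most $\delta^{2d+3}$. Therefore
$$Y\eta_{jk}(t_i)\ge\delta^{2d+2}(\gamma-4S\delta)>0.$$

*Stability.* Within a spell, the home and its ancestors are fixed. The vectors in (3) then depend on $i$ only through the round of $v_{d+1}$. This round changes at most $\Lambda-1$ times.

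*Continuity.* Suppose that $\alpha_j$ or $\beta_k$ is inactive at step $i$. Then $A_{jk}$ is unchanged and the auxiliary coordinates contribute zero. The logit is a convex combination of its two endpoint values, so it keeps the correct sign.

Suppose that both are active. In stage 1, the auxiliary contribution is a nonnegative multiple of $Y_{jk}(t_i)$. In stage 2, it has magnitude at least $\omega\gamma=8S$, whereas the main contribution has magnitude at most $4S$. In stage 3, the logit is affine, starting with sign $Y_{jk}(t_i)$ and ending with sign $Y_{jk}(t_{i+1})$. Stage 4 preserves the latter sign. Thus an unchanged link keeps its sign throughout.

*Dimension.* Put $\kappa=D^*/R$, so that $\kappa\ge1/2$. If $\Lambda\ge\log n$, then $S=\lceil2\kappa\rceil$ gives $\Lambda^S\ge n$. Otherwise $\kappa\ge\log n/(2\log\log n)$, and Stirling's formula gives $S!\ge n$ for some $S=O(\kappa)$. ∎

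Part (ii) is proved in Section 4. We next consider continuity without stability.

**Theorem 2 (Continuity).**

*(i) Under (A1), there is an exact continuous embedding of dimension $2R$. Under (A1) and (A2), dimension $2R-1$ suffices.*

*(ii) For each $R\ge1$, there is a network with two snapshots satisfying (A1) whose exact continuous embeddings all have dimension at least $2R$.*

*(iii) For each $R\ge2$, there is a network satisfying (A1) and (A2) whose exact continuous embeddings all have dimension at least $2R-2$.*

**Proof.** (i) Let $X_i=(\langle a_j(i),b_k(i)\rangle)_{j,k}$ have row space $V_i$. Then $\dim(V_i+V_{i+1})\le D$ with $D=2R$. Under (A2), if $M\ge2$, some row has the same signs in $X_i$ and $X_{i+1}$. For $i=1,2,\dots$ in turn, rescale the columns of $X_{i+1}$ by positive numbers so that this row agrees. We may then take $D=2R-1$, as we also may when $M=1$.

View the receiving vectors as a linear map $\Phi:\mathbb R^D\to\mathbb R^M$. We maintain the following state at $t_i$: the vectors $\alpha_j$ lie in a subspace $E$ that $\Phi$ maps isomorphically onto $V_i$, and $\Phi\alpha_j$ is row $j$ of $X_i$.

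First move $\Phi$ linearly to a map $\Phi'$ that agrees with it on $E$ and has image $V_i+V_{i+1}$. No logit changes. Next choose a subspace $E'$ that $\Phi'$ maps isomorphically onto $V_{i+1}$. Move each $\alpha_j$ linearly to the preimage in $E'$ of row $j$ of $X_{i+1}$. The logits pass linearly from $X_i$ to $X_{i+1}$, as required.

(ii) Index rows by $(\sigma,\tau)\in\{\pm1\}^R\times\{\pm1\}^R$, and columns by pairs $(p,q)$ from $\{\pm e_1,\dots,\pm e_R\}$. Duplicate rows or columns to obtain a square matrix. Let the signs be $\langle\sigma,p\rangle$ at time $0$ and $\langle\tau,q\rangle$ at time $T$. Then (A1) holds.

Given an exact continuous embedding, put $g_{pq}(t)=\beta_{(p,q)}(t)-\beta_{(-p,-q)}(t)$. For unit vectors $x,y\in\mathbb R^R$, write $x_p=\max\{\langle x,p\rangle,0\}$, and define
$$G(x)=\sum_{p,q}x_p\,g_{pq}(0),\qquad F_t(x,y)=\sum_{p,q}x_py_q\,g_{pq}(t),\qquad H(y)=\sum_{p,q}y_q\,g_{pq}(T).$$
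Each of these changes sign under $(x,y)\mapsto(-x,-y)$.

Choose $\sigma,\tau$ with $\sigma_rx_r\ge0$ and $\tau_ry_r\ge0$ for all $r$, and let $\alpha=\alpha_{(\sigma,\tau)}$. The product $\langle\alpha(t),g_{pq}(t)\rangle$ is positive at $t=0$ if $x_p>0$, and at $t=T$ if $y_q>0$. By continuity of the embedding, it is positive at every $t$ if $x_py_q>0$.

Consider the path that goes linearly from $G(x)$ to $F_0(x,y)$, follows $F_t(x,y)$, and goes linearly to $H(y)$. The inequalities above show that it avoids the origin. Parametrize it by $\theta\in[0,\pi/2]$. Its start depends only on $x$ and its end only on $y$, so it defines a continuous function of $(x\cos\theta,y\sin\theta)\in\mathbb S^{2R-1}$. This is an odd map into $\mathbb R^D\setminus\{0\}$. The Borsuk–Ulam theorem gives $D\ge2R$.

(iii) Put $N=2R-2$. For $\sigma\in\{\pm1\}^N$, let $w(\sigma)$ count the sign changes in
$$(\sigma_1,\dots,\sigma_N,(-1)^{R-1}\sigma_1).$$
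Call $\sigma$ *low*, *middle* or *high* according as $w(\sigma)$ is less than, equal to or greater than $R-1$. These classes are invariant under negation. We have $w(\sigma)\equiv R-1\pmod2$, and flipping one coordinate changes $w$ by at most two. Hence no flip joins a low pattern to a high one.

A low or middle pattern has at most $R-1$ sign changes. It is therefore the sign vector at $1,\dots,N$ of a polynomial of degree at most $R-1$. If $\sigma$ is middle or high, then $((-1)^k\sigma_k)_k$ has at most $N-w(\sigma)\le R-1$ sign changes. Consequently, a matrix with no high row, or with no low row, has sign-rank at most $R$.

Take $M=2^{N-1}$ rows, indexed by the patterns with $\sigma_1=1$. Let all columns after the first $N$ copy the first column, which will never change. Fix a middle pattern with first coordinate $1$; one exists because $N-1\ge R-1$. From each $\sigma$, flip coordinates toward this fixed pattern, and stop at the first middle pattern $\bar\sigma$.

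Initially, row $\sigma$ equals $\bar\sigma$ if $\sigma$ is high, and equals $\sigma$ otherwise. First the low rows walk to $\bar\sigma$, one flip at a time. Then the rows with high indices walk back from $\bar\sigma$ to $\sigma$. The rows with middle indices never change. This network satisfies (A1) and (A2).

Suppose that it has an exact continuous embedding with $D<N$. Then
$$Z(t)=\Big\{z\in\mathbb R^N:\sum_{k\le N}z_k\beta_k(t)=0\Big\}$$
is nonzero for every $t$. Say that $z$ *conforms* to $\sigma$ if $z_k\sigma_k\ge0$ for all $k$. A nonzero $z\in Z(t)$ is orthogonal to every row of logits on the first $N$ columns. It therefore cannot conform to a pattern that such a row strictly realizes, or to its negative. In particular, it never conforms to a middle pattern.

The patterns to which $z$ conforms form a subcube, so they are all low or all high. This divides the unit sphere of $Z(t)$ into two disjoint closed sets, each invariant under negation. Projective space is connected, so one of these sets is empty. Thus each time $t$ is either low or high.

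By compactness and the continuity of the $\beta_k$, both sets of times are closed. Time $0$ is high, since all low patterns are then realized up to sign. Likewise, time $T$ is low. This contradicts the connectedness of $[0,T]$. ∎

**Theorem 3 (Time-invariant receiving vectors).** *Under (A1), there is an exact embedding of dimension $nR$ with constant receiving vectors. For all $n$ and $R$, some network satisfying (A1) admits none of smaller dimension.*

**Proof.** For the upper bound, take $\beta_k=(b_k(1),\dots,b_k(n))$. Let $\alpha_j(t_i)$ equal $a_j(i)$ in block $i$ and zero elsewhere.

For the lower bound, index the columns by $\sigma\in\{\pm1\}^{n\times R}$. Set $Y_{j\sigma}(t_i)=\sigma_{ij}$ for $j\le R$, and let the other rows copy the first. Then (A1) holds. The constant vectors $\beta_\sigma$ must realize every sign pattern on the $nR$ vectors $\alpha_j(t_i)$ with $j\le R$. These $nR$ vectors are therefore linearly independent. ∎

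**Remark 1.** The lower bounds for exact embeddings extend to latent distance models, such as that of Sarkar and Moore (2005), where a link is predicted at distance less than one. Split each node into a sender and a receiver, and make each of the two sides a clique. For small $\varepsilon$, the points
$$z_j=(\varepsilon a_j,\ \varepsilon^2\|a_j\|^2/2),\qquad z'_k=(\varepsilon b_k,\ 1-\varepsilon^2\|b_k\|^2/2)$$
represent a snapshot in $\mathbb R^{R+1}$, because $\|z_j-z'_k\|^2=1-2\varepsilon^2\langle a_j,b_k\rangle+O(\varepsilon^4)$. Conversely, the identity
$$1-\|z-z'\|^2=\big\langle(2z,\,1-\|z\|^2,\,1),\,(z',\,1,\,-\|z'\|^2)\big\rangle$$
turns a distance embedding into an inner product embedding with two more dimensions. It preserves continuity and stability.

## 4 Analysis on a Dynamic Network of Nested Communities

This section proves Theorem 1(ii). In the network below, small communities last for a long time and are repeatedly regrouped into larger ones. A stable receiving vector must serve many regroupings, so it can carry little information about a typical one. We will show that each level of the hierarchy then has to be represented as if it were independent of the others.

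Set
$$K=\Big\lfloor\frac{R-1}2\Big\rfloor,\qquad m=\Big\lfloor\frac{\log n}{40\log(\Lambda R\log n)}\Big\rfloor,\qquad L=Km,$$
$$W=\Lambda L,\qquad B=W^{10},\qquad N_h=(2B)^h\quad(0\le h\le m).$$
If $m<16$, then $D^*<1280R$, and the assertion is trivial for large $C$. Assume therefore that $m\ge16$. Since $K\ge R/4$ and $R\le\log n$,
$$16\le W\le\Lambda R\log n,\qquad L\ge\frac{R\log n}{320\log(\Lambda R\log n)}\ge\frac{D^*}{640}.\tag{6}$$

### 4.1 The Network

Take a complete $B$-ary tree whose root $o$ has height $m$ and whose leaves have height zero. A vertex $v$ of height $h\ge1$ owns $KN_h$ *receivers* $(v,r,\xi)$, with $r\in[K]$ and $\xi\in[N_h]$. The number of receivers in its subtree is
$$\sum_{g=1}^hB^{h-g}KN_g\le2KN_h.\tag{7}$$
Each child $c$ of $v$ carries maps $\pi_{c,r}:[N_h]\to[N_{h-1}]$ for $r\in[K]$. We write $\pi_c$ for their coordinatewise action on $[N_h]^K$.

There are also $M_0=BN_m$ *senders*. Sender $j$ has a label $x^{(j)}\in[N_m]^K$ at the root. If its label at $v$ is $x$, its label at a child $c$ is $\pi_cx$. The *links of $v$* join each sender with label $x$ at $v$ to the $K$ receivers $(v,r,x_r)$. The maps and root labels will be chosen in Lemma 2.

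For each $v$ and $r$, order the senders lexicographically by the $r$-th coordinates of their labels at $v$, at its parent, and so on up to the root. Break ties by sender index. Call this the $(v,r)$-order.

Start from the empty network and traverse the tree depth first.

- On entering a non-leaf vertex $v$, insert its links one at a time, following the $(v,r)$-order for each $r$.
- At a leaf, keep the network unchanged for $M_0$ further snapshots. Call these *resting snapshots*.
- On leaving a non-leaf vertex, delete its links in reverse order.

Thus (A2) holds. At a resting snapshot, each sender has exactly $L$ links.

There are $M_0B^m$ resting snapshots and at most $1+4KM_0B^{m-1}$ others. The others form a fraction at most $5K/B$ of the total. The numbers of snapshots and of nodes are both at most
$$2M_0B^m\le B^{4m}=W^{40m}\le n.$$

To verify (A1), consider a nonempty snapshot, and let $v$ be the lowest vertex with links present. A label at an ancestor of $v$ determines all labels from there down to $v$. Hence the senders linked to any receiver with index $r$ form an interval in the $(v,r)$-order. This remains true during insertion and deletion, when the links of $v$ with index $r$ come from an initial segment of that order.

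Give a sender with positions $p_1,\dots,p_K\in[M_0]$ in these orders the outgoing vector
$$(1,p_1,p_1^2,\dots,p_K,p_K^2),$$
and give all other nodes the positions $p_r=0$. Represent a receiver with index $r$ and interval $[l,u]$ by the coefficients of $(p_r-l+\frac12)(u+\frac12-p_r)$. Represent an empty column by the constant $-1$. This quadratic encoding of intervals, which Gokhale et al. (2026) use for trees, is exact in dimension $2K+1\le R$.

### 4.2 Separating the Levels

The *type* of a list $u_1,\dots,u_N\in\mathbb R^L$ is the family of sets $\{l:\langle\alpha,u_l\rangle>0\}$, as $\alpha$ ranges over $\mathbb R^L$. The following count is standard.

**Lemma 1.** *For $N\ge22$, there are at most $(N+1)^{L^2N}$ types.*

**Proof.** The signs of all minors of the matrix $(u_1,\dots,u_N)$ determine its oriented matroid, and hence all sign vectors of linear functionals on the list (Björner et al., 1999, Chapter 3). The minors are $s$ polynomials of degree at most $L$ in $LN$ variables, where $LN\le s\le\binom{N+L}{L}\le(N+1)^L$. By Warren's theorem in the form of Alon (1995), $s\ge l$ real polynomials of degree at most $d$ in $l$ variables have at most $(8eds/l)^l$ sign patterns in $\{-,0,+\}^s$. The claim follows because $8e\le N$. ∎

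A *placement* assigns a vector $\beta_{c,r,\xi}\in\mathbb R^L$ to each receiver $(v,r,\xi)$ and each child $c$ of $v$. We require that, for each receiver, the sequence of these $B$ vectors consist of at most $2\Lambda$ constant runs.

For a list $\mathcal U$ of at most $L$ pairs $(u_l,u'_l)$ of vectors in $\mathbb R^L$, define
$$\operatorname{val}(\mathcal U)=\max_{\alpha\in\mathbb R^L}\sum_l\big(\mathbf 1\{\langle\alpha,u_l\rangle>0\}-\mathbf 1\{\langle\alpha,u'_l\rangle>0\}\big)\in[0,L].$$
In our application, $u_l$ belongs to a true receiver and $u'_l$ to a random comparison receiver. The value measures how well an outgoing vector can tell them apart.

Fix a placement. For a vertex $v$ of height $h$, a list $\mathcal U$ of $K(m-h)$ pairs and a label $x\in[N_h]^K$, define recursively
$$\Psi_v(\mathcal U,x)=\begin{cases}\operatorname{val}(\mathcal U),&h=0,\\ \mathbb E_{c,x'}\,\Psi_c(\mathcal U_{c,x,x'},\pi_cx),&h\ge1.\end{cases}$$
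Here $\mathcal U_{c,x,x'}$ is $\mathcal U$ followed by the $K$ pairs $(\beta_{c,r,x_r},\beta_{c,r,x'_r})$. Subscripts on $\mathbb E$ denote independent uniform choices: $c$ among the children of $v$, the labels $x,x'$ in $[N_h]^K$, and $y$ in $[N_{h-1}]^K$.

The next lemma allows the true label $\pi_cx$ to be replaced by an independent one. It holds even though the placement may depend on all the maps.

**Lemma 2.** *The maps and root labels can be chosen so that, for every placement, every non-leaf vertex $v$ and every list $\mathcal U$ of the appropriate length,*
$$\mathbb E_x\Psi_v(\mathcal U,x)\le\mathbb E_{c,x,x',y}\,\Psi_c(\mathcal U_{c,x,x'},y)+\frac1m,\tag{8}$$
*and*
$$\frac1{M_0}\sum_{j=1}^{M_0}\Psi_o(\varnothing,x^{(j)})\le\mathbb E_x\Psi_o(\varnothing,x)+1.\tag{9}$$

**Proof.** We choose the maps from the bottom of the tree upward. Consider $v$ at height $h$, with all maps strictly below its children already fixed. A placement and a list $\mathcal U$ determine a function
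$$f(c,x,y)=\mathbb E_{x'}\Psi_c(\mathcal U_{c,x,x'},y)\in[0,L].$$
The family of all such functions does not depend on the maps $\pi_c$ now being chosen.

We bound the size of this family. A function $f$ is determined by the run boundaries of the receivers in the subtree of $v$, together with the type of one list. This list contains the vectors of $\mathcal U$ and one vector for each run. By (7), there are at most $B^{4WN_h}$ choices of boundaries, and the list can be padded with zeros to length $N=6WN_h$.

Since $h\le W$ and $W\ge16$,
$$\log(N+1)\le\log(7W)+W\log(2W^{10})\le11W\log W.$$
By Lemma 1, the logarithm of the number of functions is at most
$$40WN_h\log W+66W^4N_h\log W\le W^6N_h.\tag{10}$$

Choose the $BKN_h$ values $\pi_{c,r}(\xi)$ independently and uniformly. For a fixed $f$, the random variable $\mathbb E_{c,x}f(c,x,\pi_cx)$ has mean $\mathbb E_{c,x,y}f(c,x,y)$. Changing one value of one map changes it by at most $L/(BN_h)$.

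The bounded differences inequality (McDiarmid, 1989) bounds the probability of an upward deviation $\varepsilon$ by $\exp(-2\varepsilon^2/\sum_l d_l^2)$, where $d_l$ bounds the effect of the $l$-th independent variable. The probability of exceeding the mean by $1/m$ is therefore at most
$$\exp\Big(-\frac{2BN_h}{KL^2m^2}\Big)\le\exp(-2W^6N_h).$$
By (10) and a union bound, some choice of maps works for all $f$ at once. This proves (8).

Now fix all maps. The same count shows that there are at most $\exp(W^6N_m)$ functions $x\mapsto\Psi_o(\varnothing,x)$. Choose the root labels independently and uniformly. For each function, (9) fails with probability at most $\exp(-2M_0/L^2)\le\exp(-2W^8N_m)$. Another union bound completes the proof. ∎

### 4.3 The F1-Score

**Proof of Theorem 1(ii).** Use the network given by Lemma 2, and consider an embedding with $\Lambda$-stable receiving components. By (6), it suffices to show that $\bar F_1=O(\sqrt{D/L})$. We may assume that $D\le L$ and regard $\mathbb R^D$ as a subspace of $\mathbb R^L$.

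*Step 1: the embedding gives a placement.* For a receiver $k=(v,r,\xi)$, all resting snapshots below $v$ lie in one spell. Call a child $c$ of $v$ *exceptional for $k$* if $\beta_k$ moves between the first and last resting snapshots below $c$. There are at most $\Lambda-1$ such children.

Set $\beta_{c,r,\xi}=0$ for an exceptional child. For any other child, let $\beta_{c,r,\xi}$ be the common value of $\beta_k$ at its resting snapshots. This gives at most $2\Lambda-1$ runs, so it is a placement.

*Step 2: the average value is small.* Applying (8) at each of the $m$ levels gives
$$\mathbb E_x\Psi_o(\varnothing,x)\le\mathbb E\operatorname{val}(\mathcal U^{\mathrm{ind}})+1.$$
Here $\mathcal U^{\mathrm{ind}}$ is generated along a uniform path from the root to a leaf, with both labels $x$ and $x'$ drawn afresh at each vertex. Given the path, its $L$ pairs are independent, and the two members of each pair are independent with the same distribution. Swapping members within pairs preserves the distribution, so each summand in the value may be multiplied by an independent uniform sign $\varepsilon_l$.

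Homogeneous open half-spaces in $\mathbb R^D$ have VC dimension $D$. Dudley's bound for VC classes (Vershynin, 2018, Section 8.3) gives an absolute constant $C_0$ such that
$$\mathbb E_\varepsilon\max_\alpha\Big|\sum_{l=1}^L\varepsilon_l\mathbf 1\{\langle\alpha,u_l\rangle>0\}\Big|\le C_0\sqrt{DL}$$
for any $u_1,\dots,u_L\in\mathbb R^D$. Apply this separately to the first and second members of the pairs. Together with (9), it yields
$$\frac1{M_0}\sum_j\Psi_o(\varnothing,x^{(j)})\le2C_0\sqrt{DL}+2.\tag{11}$$

*Step 3: the value controls the F1-score.* Fix a leaf $\ell$. Pair each of the $L$ true receivers of sender $j$ at $\ell$ with an independent uniform receiver having the same vertex and the same index $r$. Let $V_j(\ell)$ be the expected value of the resulting list of placement vectors along the path to $\ell$. By the definition of $\Psi$,
$$\mathbb E_\ell V_j(\ell)=\Psi_o(\varnothing,x^{(j)}).$$

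Let $X(\ell)$ count the links present at $\ell$ for whose receiver the path uses an exceptional child. The links of a vertex do not depend on which child is visited next. Hence
$$\mathbb E_\ell X(\ell)\le LM_0\Lambda/B.$$

At a resting snapshot $t_i$ of $\ell$, bound the maximum in $V_j(\ell)$ from below by taking $\alpha=\alpha_j(t_i)$. The true receivers contribute the correctly predicted links, except those counted by $X(\ell)$. Every comparison receiver is uniform on a set of at least $2B$ receivers, and these sets are disjoint. Summing over senders gives
$$\sum_jV_j(\ell)\ge\mathrm{TP}-X(\ell)-\frac{\widehat P}{2B}.$$
Since this snapshot has $LM_0$ links, its F1-score satisfies
$$\frac{2\,\mathrm{TP}}{LM_0+\widehat P}\le\frac{2}{LM_0}\Big(\sum_jV_j(\ell)+X(\ell)\Big)+\frac1B.$$

Average over the leaves, use (11), and bound the score by one at all other snapshots. We obtain
$$\bar F_1\le4C_0\sqrt{\frac DL}+\frac4L+\frac{2\Lambda+1+5K}{B}\le(4C_0+5)\sqrt{\frac DL}.$$
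The theorem now follows from (6). ∎

**Remark 2.** The restriction $R\le\log n$ was used only to compare $\log(\Lambda R\log n)$ with $\log(\Lambda\log n)$. For every $R\ge3$, part (ii) holds with $D^*$ replaced by $R\log n/\log(\Lambda R\log n)$.

## 5 Conclusions and Discussion

We have determined the worst-case dimension under three ways of connecting network representations across time. Continuity costs a factor of two. Stability costs a factor of order $\log n/\log\log n$, and allowing more moves reduces this factor at the rate given in Theorem 1. Fixing the receiving vectors costs a factor of $n$. Letting a receiving vector change only when its incoming links change thus removes most of that cost, while every movement still reflects a change in the data.

These results concern the capacity to represent observed links, rather than the estimation of link probabilities. The constants in Section 4 are large, so the lower bound is asymptotic and does not prescribe a dimension for a particular data set. The construction takes the snapshot embeddings as input, uses the entire observation period, and can have small margins.

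Several questions remain. Our stability bounds need not match when $R$ is much larger than $\log n$. Under (A2), we have not decided whether the worst-case continuous dimension is $2R-2$ or $2R-1$. The continuity examples have exponentially many nodes in $R$, and smaller examples would be of interest. It is also open what stability costs when an embedding must be updated without knowledge of future snapshots.

## References

Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*, 1749–1783. Elsevier.

Alon, N., Frankl, P., and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. In *Proceedings of FOCS*.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. (1999). *Oriented Matroids*, second edition. Cambridge University Press.

Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. (2020). Node embeddings and exact low-rank representations of complex networks. In *Advances in Neural Information Processing Systems*.

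Davis, E., Gallagher, I., Lawson, D. J., and Rubin-Delanchy, P. (2023). A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.

de Berg, M., Cheong, O., van Kreveld, M., and Overmars, M. (2008). *Computational Geometry: Algorithms and Applications*, third edition. Springer.

Fredman, M. L. and Saks, M. E. (1989). The cell probe complexity of dynamic data structures. In *Proceedings of STOC*.

Frick, F., Hosseini, K., and Vasileuski, A. (2026). A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

Gallagher, I., Jones, A., and Rubin-Delanchy, P. (2021). Spectral embedding for dynamic networks with stability guarantees. In *Advances in Neural Information Processing Systems*.

Gokhale, P., Indyk, P., Liu, Y., Silwal, S., Wang, T. C., and Xu, H. (2026). Compact geometric representations of hierarchies. arXiv:2606.18520.

Goodman, J. E. and Pollack, R. (1986). Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1:219–227.

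Goyal, P., Kamra, N., He, X., and Liu, Y. (2018). DynGEM: Deep embedding method for dynamic graphs. arXiv:1805.11273.

Hatami, H., Hosseini, K., and Meng, X. (2023). A Borsuk–Ulam lower bound for sign-rank and its applications. In *Proceedings of STOC*.

Klee, V. L. (1955). Some topological properties of convex sets. *Transactions of the American Mathematical Society*, 78:30–45.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57:37–49.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, 527–543. Springer.

Paturi, R. and Simon, J. (1986). Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33:106–123.

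Sarkar, P. and Moore, A. W. (2005). Dynamic social network analysis using latent space models. *SIGKDD Explorations*, 7(2):31–40.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, H., Cao, J., and Pei, J. (2024). Representation learning of dynamic networks. arXiv:2412.11065.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
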